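# Minimax Complexity of Incremental Policy Gradient Methods: Q-Values Beat Advantages in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent seeks one policy for $N$ reinforcement learning tasks with common dynamics. At each iteration it evaluates its current policy on one randomly drawn task. We determine, up to absolute constants, the best accuracy that can be guaranteed after $K$ iterations, uniformly in $N$ and in the number of states. The answer depends on whether the agent uses the $Q$-function or only the advantage function.

Let $H=1/(1-\gamma)$. With advantages, the minimax error is $\Theta(H^2\sqrt{\ln|\mathcal A|/K})$, and incremental policy mirror descent attains it. No mirror map, momentum or amount of memory can improve this rate. With $Q$-functions, the minimax error is $\Theta(H^{3/2}\sqrt{\ln|\mathcal A|/K})$. It is attained by the last iterate of a closed-form update that needs no model and no additional evaluation. The state value, which mirror descent discards, is therefore worth a factor $H$ in the number of iterations. The faster rate also holds for cyclic and other balanced task orders, where the delay enters only an $\mathcal O(1/K)$ term.

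**Keywords:** Multi-Task Reinforcement Learning, Incremental Policy Gradient Methods, Minimax Lower Bounds

## 1 Introduction

In multi-task reinforcement learning (MTRL), one policy has to perform well on many tasks. Policy gradient methods suit this problem, but one exact gradient costs a policy evaluation for every task. Bai and Doan (2024) therefore proposed incremental policy mirror descent (IPMD), which evaluates a single task per iteration. Their motivation includes systems in which the agent cannot identify the task it faces.

After $K$ iterations, their displayed bound on the average objective has order $\tau H^4\ln K/\sqrt K$. Here $H=1/(1-\gamma)$ is the horizon and $\tau$ bounds the time between two visits to a task. They point out that full-gradient mirror descent depends only linearly on $H$, and they leave this gap open. The underlying question is how much an agent must lose by seeing one task at a time, and whether mirror descent is the right update for such an agent.

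**Contribution:** We answer both parts of this question for randomly drawn tasks. The table gives the number of iterations that are necessary and sufficient for a small expected error $\epsilon$, uniformly in $N$ and in the number of states.

| Information used | Iterations | Attained by |
|---|---|---|
| Advantages $Q-V$ | $\Theta(H^4\ln\lvert\mathcal A\rvert/\epsilon^2)$ | IPMD, last iterate |
| Values $Q$ | $\Theta(H^3\ln\lvert\mathcal A\rvert/\epsilon^2)$ | Algorithm 1, last iterate |

The lower bounds hold for all randomized methods with unlimited memory and computation. Policy mirror descent, natural policy gradient and policy iteration are all unchanged when a function of the state is subtracted from $Q$, so they fall in the first row. Algorithm 1 gives up this invariance by applying a logarithm to $Q$. We also prove last-iterate bounds for deterministic orders. The leading term for Algorithm 1 is free of $N$ and $\tau$, and the bound for IPMD does not involve them at all.

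### 1.1 Related Works

With full gradients, policy mirror descent converges linearly (Lan, 2023; Xiao, 2022; Johnson et al., 2023). Federated methods for our objective evaluate every task in every round (Yang et al., 2023). With one $Q$-function per iteration, the standard approach runs an experts algorithm at each state and gives an average error of order $H^2\sqrt{\ln|\mathcal A|/K}$ (Even-Dar et al., 2009; Agarwal et al., 2021). Jonckheere et al. (2025) show that this reduction gives the same guarantee with $Q$-values and with advantages. We show that the best possible guarantees differ.

The exponent $3/2$ itself is known when more than one ordinary policy evaluation is available. Moulin and Neu (2023) and Li and Tsuchiya (2026) improve the horizon dependence through regularized backups in a transition model. Barua and Khodadadian (2026) prove last-iterate bounds with this exponent using a generative model and backward sweeps, which re-evaluate the policy as it is updated. Schlisselberg et al. (2026) and Levy et al. (2026) improve the regret in episodic adversarial MDPs through variance-aware and self-normalized updates. To our knowledge, the last-iterate rate from one ordinary evaluation per task is new, as is the lower bound for all advantage-based methods. The effect of baselines studied by Chung et al. (2021) comes from sampling actions, whereas our evaluations are exact.

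Our update is a damped form of reward-weighted regression (Dayan and Hinton, 1997; Štrupl et al., 2022) and is related to Soft-Bayes (Orseau et al., 2017). Our potential is the conditional relative entropy used by Neu et al. (2017). The passage to the last iterate follows Shamir and Zhang (2013), with the linearly decaying steps of Zamani and Glineur (2023) and Defazio et al. (2023).

## 2 Multi-Task Reinforcement Learning

Task $i\in\{1,\dots,N\}$ is a discounted Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathcal P,\mathcal R^i,\gamma)$. The sets $\mathcal S$ and $\mathcal A$ are finite, $|\mathcal A|\ge2$, and $\mathcal R^i(s,a)\in[0,1]$. Let $V^i_\pi$ and $Q^i_\pi$ be the usual discounted value functions of a stationary policy $\pi$. Given an initial distribution $\rho$, the problem is

$$\max_\pi\ f(\pi):=\frac1N\sum_{i=1}^Nf^i(\pi),\qquad f^i(\pi)=\mathbb E_{s\sim\rho}\big[V^i_\pi(s)\big].\tag{1}$$

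An optimal policy $\pi^\star$ for the average reward solves (1) for every $\rho$. The algorithms below do not use $\rho$, so their guarantees hold at each initial state.

We work with the normalized quantities $q=Q/H$, $v=V/H$, $J^i=f^i/H$ and $J=f/H$, which lie in $[0,1]$. The Bellman equation then expresses $q$ as a convex combination,

$$q^i_\pi(s,a)=(1-\gamma)\mathcal R^i(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)\,v^i_\pi(s').\tag{2}$$

For a policy $\mu$, let $d_\mu(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_\mu(s_t=s,a_t=a)$ with $s_0\sim\rho$, and let $d_\mu(s)=\sum_ad_\mu(s,a)$. This measure has total mass $H$, and $J^i(\mu)=(1-\gamma)\langle d_\mu,\mathcal R^i\rangle$. Telescoping along a trajectory gives

$$\langle d_\mu,\ \gamma\mathcal Pu-u\rangle=-\mathbb E_{s\sim\rho}[u(s)]\qquad\text{for all }u:\mathcal S\to\mathbb R.\tag{3}$$

We measure the distance between two policies by

$$D(\mu,\pi)=\sum_sd_\mu(s)\,\mathrm{KL}\big(\mu(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big)\ge0.$$

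If $\pi$ is uniform, then $D(\mu,\pi)\le\Lambda:=H\ln|\mathcal A|$.

An *incremental method* knows $\mathcal S,\mathcal A,\gamma,\rho,N$ and $K$. At iteration $k=0,\dots,K-1$ it selects a policy $\pi_k$ as any randomized function of its past observations. Under the *random rule*, an index $i_k$ is then drawn uniformly and independently. The method observes $i_k$ and one of the following complete, exact tables:

- $Q^{i_k}_{\pi_k}$, under *value feedback*;
- $Q^{i_k}_{\pi_k}-V^{i_k}_{\pi_k}$, under *advantage feedback*.

It finally returns a policy $\pi_K$. For fixed $\gamma$ and $\mathcal A$, the minimax errors $\mathcal E_{\rm val}(K)$ and $\mathcal E_{\rm adv}(K)$ under the two kinds of feedback are defined as

$$\inf_{\text{methods}}\ \sup_{N,\ \mathcal S,\ \mathcal P,\ \{\mathcal R^i\},\ \rho}\ \mathbb E\big[f(\pi^\star)-f(\pi_K)\big].$$

## 3 Logarithmic Incremental Policy Mirror Descent

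Write $q_k=q^{i_k}_{\pi_k}$, $v_k=v^{i_k}_{\pi_k}$ and $J_k=J^{i_k}$. In this notation, IPMD is the update

$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\,e^{\alpha_kq_k(s,a)},\tag{4}$$

which we start from the uniform policy. Subtracting $v_k(s)$ from $q_k(s,a)$ does not affect (4), so IPMD needs only advantage feedback. The same is true for every other mirror map.

Algorithm 1 replaces the exponent $\alpha_kq_k$ by the concave function $\ln(1+(e^{\alpha_k}-1)q_k)$. It stores only the current policy and does not use the identity of the task.

> **Algorithm 1** Logarithmic Incremental Policy Mirror Descent (LIPMD)
>
> **Input:** the uniform policy $\pi_0$ and step sizes $\alpha_k>0$
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Receive a task $i_k$.
> 2. Evaluate $q_k=(1-\gamma)Q^{i_k}_{\pi_k}$ and set $v_k(s)=\sum_a\pi_k(a\mid s)q_k(s,a)$.
> 3. With $\eta_k=e^{\alpha_k}-1$, set for all $s$ and $a$
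>
> $$\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\,\frac{1+\eta_kq_k(s,a)}{1+\eta_kv_k(s)}.\tag{5}$$
>
> **end**

Besides the random rule, we treat orders that satisfy the following condition.

**Assumption 1** *There is a multiple $\tau$ of $N$ such that every task occurs exactly $\tau/N$ times in each block $\{j\tau,\dots,(j+1)\tau-1\}$.*

Cyclic and reshuffled orders satisfy it with $\tau=N$. The order inside a block may be adversarial. Section 5 shows that a bound on the delay alone would not be enough.

The analysis rests on four lemmas, proved in Appendices 6.1–6.4. The first extends the performance difference lemma to concave functions of the values. Its left side sums over a measure of mass $H$, while its right side involves only probability measures. This is where a factor $H$ is saved.

**Lemma 1** *For every concave $\phi:[0,1]\to\mathbb R$, every task $i$ and all policies $\mu,\pi$,*

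$$\big\langle d_\mu,\ \phi(q^i_\pi)-\phi(v^i_\pi)\big\rangle\ \ge\ (1-\gamma)\big\langle d_\mu,\phi(\mathcal R^i)\big\rangle-\mathbb E_{s\sim\rho}\big[\phi(v^i_\pi(s))\big].$$

*For $\phi(x)=x$, both sides equal $J^i(\mu)-J^i(\pi)$.*

**Lemma 2** *Let $\kappa=1/8$ for LIPMD and $\kappa=H/8$ for IPMD. For every policy $\mu$,*

$$\alpha_k\big(J_k(\mu)-J_k(\pi_k)\big)\le D(\mu,\pi_k)-D(\mu,\pi_{k+1})+\kappa\alpha_k^2 .$$

Deterministic orders also require an inequality in the opposite direction.

**Lemma 3** *For every policy $\mu$,*

$$D(\mu,\pi_k)-D(\mu,\pi_{k+1})\le\alpha_k\big(J_k(\mu)-J_k(\pi_k)\big)+e_k,$$

*where $e_k=0$ for IPMD, and $e_k=\alpha_k^2\big(4D(\mu,\pi_k)+\tfrac14\big)$ for LIPMD with $\alpha_k\le1$.*

The last lemma is a version of the known last-iterate argument cited in Section 1.1.

**Lemma 4** *Let $\beta_0,\kappa>0$ and $\beta_j=\beta_0(1-j/M)$ for $0\le j<M$. Suppose that the real numbers $F^\star,F_0,\dots,F_{M-1}$ satisfy, for all $0\le j<M$,*

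$$\sum_{k=0}^{M-1}\beta_k(F^\star-F_k)\le\Lambda+\kappa\sum_{k=0}^{M-1}\beta_k^2,\qquad\sum_{k=j}^{M-1}\beta_k(F_j-F_k)\le\kappa\sum_{k=j}^{M-1}\beta_k^2 .$$

*Then $F^\star-F_{M-1}\le 2\Lambda/(\beta_0M)+4\kappa\beta_0$.*

## 4 Main Results

We first state matching upper and lower bounds for the random rule, and then turn to deterministic orders.

**Theorem 5** *Let the tasks follow the random rule, and let $\alpha_k=\alpha_0\big(1-\frac{k}{K+1}\big)$.*

*(a) LIPMD with $\alpha_0=2\sqrt{H\ln|\mathcal A|/(K+1)}$ satisfies*

$$\mathbb E\big[f(\pi^\star)-f(\pi_K)\big]\le2\sqrt{\frac{H^3\ln|\mathcal A|}{K+1}}.$$

*(b) IPMD with $\alpha_0=2\sqrt{\ln|\mathcal A|/(K+1)}$ satisfies*

$$\mathbb E\big[f(\pi^\star)-f(\pi_K)\big]\le2\sqrt{\frac{H^4\ln|\mathcal A|}{K+1}}.$$

**Theorem 6** *For all $\gamma\in[0.9,1)$, $|\mathcal A|\ge2$ and $K\ge1$,*

$$\mathcal E_{\rm val}(K)\ge\frac1{12}\min\bigg\{H,\sqrt{\frac{H^3\ln|\mathcal A|}{K}}\bigg\},\qquad\mathcal E_{\rm adv}(K)\ge10^{-4}\min\bigg\{H,\sqrt{\frac{H^4\ln|\mathcal A|}{K}}\bigg\}.$$

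**Remark 7** *Every policy has error at most $H$, so the two theorems determine both minimax errors up to absolute constants. In particular, no $\mathcal O(1/\sqrt K)$ bound that is independent of $N$ and $|\mathcal S|$ can be linear in $H$.*

*The hard instance for advantage feedback has polynomially many states in $H$, $K$ and $|\mathcal A|$, so the separation already occurs at that size. The instance for value feedback has exponentially many states in $H$. We do not know whether value feedback permits a smaller power of $H$ at the cost of factors of $\ln|\mathcal S|$. Both instances have many more tasks than iterations. The bound for advantage feedback does not cover an agent that can request the same task again.*

**Proof of Theorem 5.** For the analysis, run one more iteration, with index $k=K$. Let $F^\star=J(\pi^\star)$ and $F_k=\mathbb E[J(\pi_k)]$. For $j\le k$, the index $i_k$ is independent of $\pi_j$, so $\mathbb E[J_k(\pi_j)]=F_j$.

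Sum Lemma 2 over $k=0,\dots,K$ with $\mu=\pi^\star$, and use $D(\pi^\star,\pi_0)\le\Lambda$. Next, sum it over $k=j,\dots,K$ with $\mu=\pi_j$, and use $D(\pi_j,\pi_j)=0$. Taking expectations gives the two hypotheses of Lemma 4, with $M=K+1$ and $\beta_k=\alpha_k$. Therefore

$$F^\star-F_K\le\frac{2\Lambda}{\alpha_0(K+1)}+4\kappa\alpha_0 .$$

Substituting $\kappa$ and $\alpha_0$ and multiplying by $H$ proves both claims. ∎

The lower bound uses two bounded densities that remain hard to distinguish after a small shift. They are constructed in Appendix 6.5.

**Lemma 8** *For $0<\delta\le1/8$, there are symmetric probability densities $h_0$ on $[-\frac18,\frac18]$ and $h_1>0$ on $[-\frac14,\frac14]$ such that*

$$\int_{-1/4}^{1/4}\frac{h_0(x-y)^2}{h_1(x)}\,dx\le e^{1920\delta^2}\qquad\text{for all }|y|\le\delta .$$

**Proof of Theorem 6.** Put $A=|\mathcal A|$ and $L=\lceil H\rceil$, and note that $H\ge10$.

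*Step 1: reduction to independent tasks.* Let $\sigma$ be a hidden parameter, uniform on a finite set, that determines a kernel and a distribution over reward functions. Suppose that every deterministic method, run on $K$ independent tasks from this distribution, has expected normalized error at least $\varepsilon$ for the mean reward. Conditioning on the random seed extends this to randomized methods.

Now build an instance from $N$ independent tasks. With probability at least $1-K^2/N$, the indices $i_0,\dots,i_{K-1}$ are distinct. Conditionally on any distinct indices, the method faces $K$ independent tasks.

Replacing the mean reward by the average of the $N$ rewards changes the normalized error by at most twice their sup-norm distance. The expectation of this distance tends to zero as $N\to\infty$. Hence the minimax error is at least $H\varepsilon$. From now on the method is deterministic and the tasks are independent given $\sigma$.

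*Step 2: value feedback.* We embed the classical experts lower bound (Cesa-Bianchi and Lugosi, 2006) in a tree. The agent starts at the root of a complete $A$-ary tree of depth $L$, and its actions select children. Inner nodes have reward zero. The $M=A^L$ leaves are absorbing and have independent Bernoulli$(1/2)$ rewards, except that a hidden leaf $\sigma$ has mean $1/2+\Delta$, where

$$\Delta=\min\big\{1/2,\ \sqrt{\Lambda/(8K)}\big\}.$$

If $\pi_K$ reaches $\sigma$ with probability $p(\sigma)$, its normalized error is $\gamma^L\Delta(1-p(\sigma))$.

Let $\mathbb P_0$ be the law under which $\sigma$ is uniform and all leaves are fair. Then $\mathbb E_0[p(\sigma)^2]\le1/M$. The likelihood ratio of the true law with respect to $\mathbb P_0$ has second moment $(1+4\Delta^2)^K\le\sqrt M$. By the Cauchy–Schwarz inequality,

$$\mathbb E[p(\sigma)]\le M^{-1/4}<1/5 .$$

Since $\gamma^L\ge\gamma^{H+1}\ge0.9^{11}>0.31$, the expected normalized error is at least $0.248\Delta\ge\frac1{12}\min\{1,\sqrt{\Lambda/K}\}$. This proves the first bound.

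*Step 3: the instance for advantage feedback.* Set

$$g=\frac1{2000}\min\bigg\{\frac1H,\sqrt{\frac{\ln A}{K}}\bigg\},\qquad\delta=12g,\qquad m_t=\frac12+tg,$$

and take $h_0,h_1$ from Lemma 8.

There are layers $\mathcal S_1,\dots,\mathcal S_L$ of $n$ states each, where $n$ is chosen in Step 7. The last layer $\mathcal S_{L+1}=\{z\}$ is one absorbing state. Each $s\in\mathcal S_t$ with $t\le L$ also has absorbing exits $z_{s,a}$, $a\in\mathcal A$, and a hidden label $\sigma(s)\in\mathcal A$. The labels are independent and uniform.

At $s\in\mathcal S_t$, action $\sigma(s)$ leads to a uniformly random state of $\mathcal S_{t+1}$. Any other action $a$ leads to $z_{s,a}$. The distribution $\rho$ is uniform on $\mathcal S_1$.

A task is generated from independent variables $\zeta_t$ and $\xi_{s,a}$. Each $\zeta_t$ is uniform on $[-g,g]$. The variable $\xi_{s,a}$ has density $h_0$ if $a=\sigma(s)$, and $h_1$ otherwise. Rewards depend only on the state. For $s\in\mathcal S_t$ with $t\le L$, they are

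$$\mathcal R(s)=m_t+H\zeta_t,\qquad\mathcal R(z_{s,a})=m_t+\xi_{s,a}-\xi_{s,\sigma(s)},\qquad\mathcal R(z)=m_{L+1}.$$

All of these lie in $[0,1]$.

*Step 4: what the method observes.* Fix a task and a policy $\pi$. For $0\le t\le L$, let $y_t$ be the average of $v_\pi$ over $\mathcal S_{t+1}$, minus $m_t$. Thus $y_L=g$, and the normalized value of $\pi$ is $1/2+y_0$. For $s\in\mathcal S_t$ with $1\le t\le L$, define

$$o_{s,a}=\xi_{s,a}+y_t\mathbf 1\{a=\sigma(s)\}.\tag{6}$$

Equation (2) gives, for every action $a$,

$$q_\pi(s,a)=m_t+\zeta_t+\gamma\big(o_{s,a}-\xi_{s,\sigma(s)}\big).\tag{7}$$

Only $o_{s,a}$ depends on $a$ in (7), and advantages vanish at absorbing states. The advantage table is therefore a function of $\pi$ and $o$. We may assume that the method observes $o$ itself.

Averaging (7) over $a\sim\pi(\cdot\mid s)$ and over $s\in\mathcal S_t$ yields

$$y_{t-1}=g+\gamma(p_ty_t+w_t)+\zeta_t,\tag{8}$$

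where

$$p_t=\frac1n\sum_{s\in\mathcal S_t}\pi(\sigma(s)\mid s),\qquad w_t=\frac1n\sum_{s\in\mathcal S_t}\sum_a\pi(a\mid s)\big(\xi_{s,a}-\xi_{s,\sigma(s)}\big).$$

The mean reward corresponds to $\xi=\zeta=0$. For this reward, following the labels gives $y_0=gH(1-\gamma^{L+1})\ge0.63\,gH$. A policy with $p_t\le3/4$ for all $t$ has $y_0\le4g\le0.4\,gH$. Consequently,

$$\max_tp_t\le3/4\quad\Longrightarrow\quad\text{the normalized error is at least }0.23\,gH.\tag{9}$$

*Step 5: a clipped run.* We add a subscript $k$ for the iteration. Consider a second run of the method with the same labels and the same variables $\xi,\zeta$. Its observations are still given by (6), but (8) is replaced by

$$y_{k,t-1}=\mathrm{clip}_{[-11g,\,11g]}\big(g+\gamma(p_{k,t}y_{k,t}+w_{k,t})\big)+\zeta_{k,t}.\tag{10}$$

In this run, $|y_{k,t}|\le\delta$ always holds.

Let $\mathcal G$ be the event that, in the clipped run, $p_{k,t}\le3/4$ for all $k\le K$ and all $t$, and $|w_{k,t}|\le g$ for all $k<K$ and all $t$. On $\mathcal G$, the argument of the clip has absolute value at most $g+9g+g$. The clip is then never active, so the two runs coincide. It suffices to show that $\mathbb P(\mathcal G)\ge0.9$.

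Given the labels and the earlier iterations, $w_{k,t}$ is an average of $n$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives

$$\mathbb P(|w_{k,t}|>g)\le2e^{-ng^2/2}.\tag{11}$$

*Step 6: the labels of a layer cannot be learned.* Record each iteration of the clipped run in the order

$$o_{k,\mathcal S_L},\ y_{k,L-1},\ o_{k,\mathcal S_{L-1}},\ y_{k,L-2},\ \dots,\ o_{k,\mathcal S_1},\ y_{k,0}.$$

Given $\sigma$ and all earlier records, the conditional laws are as follows.

- The entries of $o_{k,\mathcal S_j}$ are independent. The entry $(s,\sigma(s))$ has density $h_0(\cdot-y_{k,j})$, and the other entries have density $h_1$.
- The variable $y_{k,j-1}$ is uniform on an interval of length $2g$ inside $[-\delta,\delta]$. By (6) and (10), its center is determined by $\pi_k$, $y_{k,j}$, $o_{k,\mathcal S_j}$ and the labels on $\mathcal S_j$.

Fix a layer $t$. Define a reference law $\mathbb P_0$ by changing two of these conditional laws in every iteration. All entries of $o_{k,\mathcal S_t}$ now have density $h_1$, and $y_{k,t-1}$ is uniform on $[-\delta,\delta]$.

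The labels on $\mathcal S_t$ appear in none of the resulting conditional laws. Under $\mathbb P_0$ they are therefore independent of the records, and hence of every $\pi_k$. Given $\pi_k$, the quantity $p_{k,t}$ is then an average of $n$ independent $[0,1]$-valued variables with mean $1/A$. The relative entropy form of Hoeffding's inequality (Hoeffding, 1963) gives

$$\mathbb P_0(p_{k,t}>3/4)\le e^{-n\,\mathrm{kl}(3/4,\,1/A)}\le A^{-n/6},$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. The last inequality follows from $\mathrm{kl}(3/4,1/2)>0.13$ when $A=2$, and from $\mathrm{kl}(3/4,1/A)\ge\frac34\ln A-0.57$ when $A\ge3$.

The likelihood ratio $W=d\mathbb P/d\mathbb P_0$ is a product of conditional density ratios. Each iteration contributes $n$ factors

$$\frac{h_0(o_{k,s,\sigma(s)}-y_{k,t})}{h_1(o_{k,s,\sigma(s)})},\qquad s\in\mathcal S_t .$$

By Lemma 8, each has conditional second moment at most $e^{1920\delta^2}$ under $\mathbb P_0$. Each iteration also contributes one factor for $y_{k,t-1}$, with conditional second moment $\delta/g=12$. Our choice of $g$ ensures $1920K\delta^2\le(\ln A)/12$. Successive conditioning therefore gives $\mathbb E_0[W^2]\le12^KA^{n/12}$. By the Cauchy–Schwarz inequality,

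$$\mathbb P(p_{k,t}>3/4)\le12^{K/2}A^{-n/24}.\tag{12}$$

*Step 7: conclusion.* A union bound over (11) and (12) gives

$$1-\mathbb P(\mathcal G)\le2KL\,e^{-ng^2/2}+(K+1)L\,12^{K/2}A^{-n/24}.$$

The right side is at most $0.1$ for some $n=\mathcal O\big((K+H^2)\ln(KH)\big)$. By (9), the expected normalized error of $\pi_K$ is then at least $0.9\cdot0.23\,gH\ge gH/5$. Step 1 yields $\mathcal E_{\rm adv}(K)\ge gH^2/5$, which is the second bound. ∎

The next result needs no randomness in the order of the tasks.

**Theorem 9** *(a) Let Assumption 1 hold and let $K=M\tau$. Run LIPMD with step size $\sqrt{\Lambda/(2K)}\,(1-j/M)$ throughout block $j$. Then*

$$f(\pi^\star)-f(\pi_K)\le6\sqrt{\frac{H^3\ln|\mathcal A|}{K}}+\frac{16\,\tau H^2\ln|\mathcal A|}{K}.$$

*(b) Run IPMD on any sequence of tasks, with the constant step size $\alpha=\sqrt{8\ln|\mathcal A|/K}$. Then, for every policy $\mu$,*

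$$\frac1K\sum_{k=0}^{K-1}\big[f^{i_k}(\mu)-f^{i_k}(\pi_K)\big]\le\sqrt{\frac{H^4\ln|\mathcal A|}{2K}}.$$

**Remark 10** *In part (a), the rate of the random rule is recovered once $K\ge\tau^2H\ln|\mathcal A|$. Part (b) evaluates the final policy on all past tasks. If the tasks occur equally often, its left side equals $f(\mu)-f(\pi_K)$. This includes the case in which each task is trained in one uninterrupted stretch and never visited again.*

**Proof.** (a) Let $\alpha_0=\sqrt{\Lambda/(2K)}$. If $\tau\alpha_0^2>1/8$, the claimed bound exceeds $H$ and there is nothing to prove. Assume therefore that $\tau\alpha_0^2\le1/8$.

Consider one block, with step size $\alpha$, initial policy $\pi^-$ and final policy $\pi^+$. Put $\beta=\tau\alpha$, and let $\bar D$ be the largest value of $D(\pi^+,\pi_k)$ in the block. Sum Lemma 3 with $\mu=\pi^+$ from any index to the end of the block. This gives $\bar D\le\beta+\frac18(4\bar D+\frac14)$, so $\bar D\le2\beta+\frac1{16}$. Summing over the whole block now yields

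$$0\le D(\pi^+,\pi^-)\le\alpha\sum_k\big(J_k(\pi^+)-J_k(\pi_k)\big)+\tau\alpha^2\big(8\beta+\tfrac12\big).$$

Combine this with the sum of Lemma 2 over the block. The terms $J_k(\pi_k)$ cancel, and $\sum_kJ_k=\tau J$ by Assumption 1. For every $\mu$ we obtain

$$\beta\big(J(\mu)-J(\pi^+)\big)\le D(\mu,\pi^-)-D(\mu,\pi^+)+\frac{1+8\beta}{\tau}\,\beta^2.\tag{13}$$

Let $F^\star=J(\pi^\star)$, $F_j=J(\pi_{(j+1)\tau})$, $\beta_0=\tau\alpha_0$ and $\kappa=(1+8\beta_0)/\tau$. Summing (13) over all blocks with $\mu=\pi^\star$ gives the first hypothesis of Lemma 4. Summing it over the blocks after $j$ with $\mu=\pi_{(j+1)\tau}$ gives the second, because the term $k=j$ on its left side vanishes. Hence

$$J(\pi^\star)-J(\pi_K)\le\frac{2\Lambda}{\alpha_0K}+4\alpha_0+32\tau\alpha_0^2\le6\sqrt{\frac\Lambda K}+\frac{16\tau\Lambda}{K}.$$

Multiplying by $H$ proves (a).

(b) Sum Lemma 2 with comparator $\mu$, and sum Lemma 3 with comparator $\pi_K$. This gives

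$$\alpha\sum_k\big(J_k(\mu)-J_k(\pi_k)\big)\le\Lambda+\frac{KH\alpha^2}8,\qquad\alpha\sum_k\big(J_k(\pi_K)-J_k(\pi_k)\big)\ge D(\pi_K,\pi_0)\ge0 .$$

Subtract the second inequality from the first and multiply by $H/(\alpha K)$. ∎

## 5 Examples

Two calculations illustrate the results.

**What the advantage hides.** Consider a state with two actions. The first has $q=1/2$ in every task, and the second has $q=1/2\pm c$ with a fair random sign. The difference of the two values has a symmetric law, so advantages do not reveal which action varies. Under IPMD, the log-odds of the first action have zero drift. Under LIPMD, their drift per iteration is

$$-\frac12\ln\Big(1-\frac{\eta^2c^2}{(1+\eta/2)^2}\Big)>0 .$$

LIPMD thus favors the action on which the tasks agree. In the layered instance of Theorem 6, this is the action that continues to the next layer, since its value averages the noise of $n$ states. Its gain at one layer is too small to detect reliably, but the gains add up over $H$ layers.

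**Why the order must be balanced.** Take one state, two actions, $\mathcal R^1=(0.6,0)$ and $\mathcal R^2=(0,1)$, and repeat the order $1,1,2$. Both tasks occur in every window of length three. With nonincreasing steps, one period of (4) raises the log-odds of the first action by

$$(1-\gamma)\big[0.6(\alpha_k+\alpha_{k+1})-\alpha_{k+2}\big]\ge0.2(1-\gamma)\alpha_{k+2}.$$

For steps of order $1/\sqrt k$, IPMD therefore converges to the first action. Its average reward is $0.3$, while the optimum is $0.5$. The bounded-delay hypothesis in Theorem 5 of Bai and Doan (2024) thus needs to be supplemented by a condition on task frequencies.

## 6 Appendix

### 6.1 Proof of Lemma 1

Jensen's inequality applied to (2) gives $\phi(q^i_\pi)\ge(1-\gamma)\phi(\mathcal R^i)+\gamma\mathcal P\phi(v^i_\pi)$, with equality when $\phi$ is linear. Subtract $\phi(v^i_\pi)$, integrate against $d_\mu$, and apply (3) with $u=\phi(v^i_\pi)$. ∎

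### 6.2 Proof of Lemma 2

We drop the subscript $k$ from $\alpha,q,v$. By the definition of $D$,

$$D(\mu,\pi_k)-D(\mu,\pi_{k+1})=\big\langle d_\mu,\ln(\pi_{k+1}/\pi_k)\big\rangle.\tag{14}$$

We use Hoeffding's lemma together with Jensen's inequality: every random variable $X\in[0,1]$ satisfies

$$\alpha\,\mathbb EX\le\ln\mathbb Ee^{\alpha X}\le\alpha\,\mathbb EX+\alpha^2/8.\tag{15}$$

For LIPMD, $\ln(\pi_{k+1}/\pi_k)=\phi(q)-\phi(v)$ with the concave function $\phi(x)=\ln(1+(e^\alpha-1)x)$. Applying (15) to a Bernoulli$(x)$ variable gives $\alpha x\le\phi(x)\le\alpha x+\alpha^2/8$. By Lemma 1, the quantity (14) is at least $\alpha J_k(\mu)-\alpha J_k(\pi_k)-\alpha^2/8$.

For IPMD, $\ln(\pi_{k+1}/\pi_k)=\alpha(q-v)-\psi$, where

$$\psi(s)=\ln\sum_a\pi_k(a\mid s)e^{\alpha q(s,a)}-\alpha v(s)\in[0,\alpha^2/8]$$

by (15). Since $d_\mu$ has mass $H$, the linear case of Lemma 1 gives

$$-H\alpha^2/8\le D(\mu,\pi_k)-D(\mu,\pi_{k+1})-\alpha\big(J_k(\mu)-J_k(\pi_k)\big)\le0.\tag{16}$$

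The left inequality is the claim. ∎

### 6.3 Proof of Lemma 3

For IPMD, the claim is the right inequality in (16). For LIPMD, keep the notation of Appendix 6.2 and put

$$x=q-v,\qquad X=\sum_sd_\mu(s)\Big|\sum_a\mu(a\mid s)x(s,a)\Big|,\qquad Y=\langle d_\mu,x^2\rangle .$$

On $[0,1]$ we have $1-e^{-\alpha}\le\phi'\le e^\alpha-1$, so $|\phi'-\alpha|\le\alpha^2$ when $\alpha\le1$. Concavity gives $\phi(q)-\phi(v)\le\phi'(v)x$, and $\phi'(v)$ depends only on the state. Hence (14) is at most $\alpha(J_k(\mu)-J_k(\pi_k))+\alpha^2X$. It remains to bound $X$.

The first estimate is in the spirit of the total variance bound of Azar et al. (2013). Lemma 1, applied to the concave function $z\mapsto-(z-\frac12)^2$, gives

$$\big\langle d_\mu,\ (q-\tfrac12)^2-(v-\tfrac12)^2\big\rangle\le\tfrac14 .$$

The integrand equals $x^2+(2v-1)x$, and $|2v-1|\le1$. Thus $Y\le\frac14+X$.

Next, for either sign, $\pi_k(a\mid s)(1\pm x(s,a)/2)$ is a probability distribution over actions. Relative entropy is nonnegative, and $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$. Therefore

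$$\mathrm{KL}\big(\mu(\cdot\mid s)\,\|\,\pi_k(\cdot\mid s)\big)\ge\sum_a\mu(a\mid s)\ln\Big(1\pm\frac{x(s,a)}2\Big)\ge\sum_a\mu(a\mid s)\Big(\pm\frac{x(s,a)}2-\frac{x(s,a)^2}4\Big).$$

Choose the better sign at each state and sum against $d_\mu$. This gives $X\le2D(\mu,\pi_k)+Y/2$. Together with $Y\le\frac14+X$, it yields $X\le4D(\mu,\pi_k)+\frac14$. ∎

### 6.4 Proof of Lemma 4

Define

$$S_j=\sum_{k\ge j}\beta_k,\qquad B_j=\kappa\sum_{k\ge j}\beta_k^2,\qquad U_j=\frac1{S_j}\sum_{k\ge j}\beta_kF_k .$$

The hypotheses state that $F^\star-U_0\le(\Lambda+B_0)/S_0$ and $F_j-U_j\le B_j/S_j$. For $j\le M-2$, we have $S_{j+1}(U_j-U_{j+1})=\beta_j(F_j-U_j)$, and so

$$U_j-U_{j+1}\le B_j\Big(\frac1{S_{j+1}}-\frac1{S_j}\Big).$$

Since $U_{M-1}=F_{M-1}$, summation by parts gives

$$F^\star-F_{M-1}\le\frac\Lambda{S_0}+\kappa\sum_{j=0}^{M-2}\frac{\beta_j^2}{S_{j+1}}+\kappa\beta_{M-1}.$$

Finally, $S_0\ge\beta_0M/2$, $\beta_{M-1}=\beta_0/M$, and

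$$\frac{\beta_j^2}{S_{j+1}}=\frac{2\beta_0}M\cdot\frac{M-j}{M-j-1}\le\frac{4\beta_0}M .$$

Substituting these bounds proves the lemma. ∎

### 6.5 Proof of Lemma 8

Let $\ell^2=768$ and $h_0(x)=\ell^2\big(\max\{\frac18-|x|,0\}\big)^2$. This is a probability density, and $\sqrt{h_0}$ is $\ell$-Lipschitz. On $[-\frac14,\frac14]$, put

$$u=h_0+\ell^2\delta^2,\qquad Z=\int u=1+384\delta^2,\qquad h_1=u/Z .$$

Fix $|y|\le\delta$ and let $\tilde h=h_0(\cdot-y)$, which is supported in $[-\frac14,\frac14]$. Write $\sqrt{\tilde h}=\sqrt{h_0}+r$, so that $|r|\le\ell\delta$. Then

$$|\tilde h-u|=\big|2r\sqrt{h_0}+r^2-\ell^2\delta^2\big|\le\ell\delta\big(2\sqrt{h_0}+\ell\delta\big)\le\ell\delta\sqrt{5u}.$$

It follows that $\int(\tilde h-u)^2/u\le5(Z-1)$. Hence

$$\int\frac{\tilde h^2}{h_1}=Z\Big(\int\frac{(\tilde h-u)^2}u+2-Z\Big)\le Z\big(1+4(Z-1)\big)\le e^{5(Z-1)}=e^{1920\delta^2}.\qquad∎$$
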